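# A lower bound for complete-case estimation of the conditional extreme-value index with random covariates and censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimators of the conditional extreme-value index under random right-censoring use the censored times, and Hill's estimator is biased when these times are discarded. We determine how much is lost by the best method that does without them. We assume that censoring is independent of the response and the covariate, that both tails satisfy a Hall-type condition, and that the covariate density is known or the covariates of censored individuals are kept. At regular exponential-family models with a non-constant Lipschitz index, such as Pareto and Cox regressions, the local minimax rate in this nonparametric class is $n^{-\min\{r(x),\theta\}+o(1)}$. Here $r(x)$ is the exponent available when the censored times are recorded. The exponent $\theta$ is an integral against a harmonic measure and does not depend on the covariate dimension. It is a ratio of elliptic integrals when at least half of the extremes are uncensored at every covariate value. The rate is attained by a confidence band that is valid over the whole class. It also governs conditional extreme quantiles of polynomially small order.

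*Keywords:* Conditional extreme-value index, complete-case analysis, missing censoring times, minimax lower bound, harmonic measure.

## 1. Introduction

Let $Y$ be a heavy-tailed response whose extreme-value index $\gamma_1(x)$ depends on a random covariate $X\in\mathbb R^p$. Under right-censoring by a variable $C$, one observes $X$, $Z=\min(Y,C)$ and $\delta=1_{\{Y\le C\}}$. Ndao *et al.* (2016) estimate $\gamma_1(x)$ by dividing a kernel Hill estimator by the local proportion of uncensored extremes, following Beirlant *et al.* (2007) and Einmahl *et al.* (2008). Later work treats all domains of attraction (Stupfler, 2016), bias correction (Goegebeur *et al.*, 2019), rates in the Cox model (Grama and Jaunâtre, 2018) and heterogeneous extremes (Bladt and Øhlenschlæger, 2024). All these methods use the censored values of $Z$.

Ndao *et al.* (2016) compare their estimator with a complete-case Hill estimator, which drops the censored values. In a Pareto regression with a censoring law that does not depend on $x$, they find the latter badly biased. This leaves open whether the censored times are really needed, or whether a better complete-case method could match their rate. The question also arises when these times are never collected. In warranty data, for instance, mileage is recorded only for the units that fail. The classical remedy is outside information on the censoring law (Hu *et al.*, 1998). No such information is assumed here.

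We answer this question at the level of exponents. We work in a nonparametric Hall-type class with covariate-free censoring, and evaluate the rate at regular exponential-family models with non-constant $\gamma_1$. These include the Pareto design above. We prove that no estimator which ignores the censored times can have a local minimax exponent larger than an explicit number $\theta$. We then show that $\min\{r(x),\theta\}$ is attained, where $r(x)$ is the exponent of kernel estimation from the full censored sample. The censored times can therefore be discarded without losing a power of $n$ if and only if $\theta\ge r(x)$. Both cases occur in the design of Ndao *et al.* (2016).

Several ideas come from earlier work. Identification rests on the fact that the inverse-probability-weighted indicator of a complete case has conditional mean one given $X$. This is the argument of d'Haultfœuille (2010) for outcome-dependent selection; see also Tang *et al.* (2003). Lower bounds for a tail index go back to Hall and Welsh (1984), with refinements by Drees (2001) and Carpentier and Kim (2015). The exponent $r(x)$ follows from their type of argument and serves only as a benchmark. Power laws for analytic extrapolation are studied by Demanet and Townsend (2019) and Grabovsky and Hovsepyan (2021), and for Laplace transforms by Brown and Grabovsky (2024). We know of no earlier rate or lower bound for an extreme-value index when the censoring times are missing and their law is unknown.

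Section 2 gives the model, the estimator and the two bounds. Section 3 deals with quantiles, Section 4 gives numerical values of the exponents, and Section 5 lists what remains open. The proofs are in the appendix.

## 2. Construction of the estimator and minimax bounds

### 2.1. The model and the estimator

Let $X$ have density $g$ on $\mathcal X=[0,1]^p$. Let $Y,C\ge1$, with $C$ independent of $(X,Y)$. We work on the logarithmic scale. Given $X=x$, the variable $T=\log Y$ has survival function $\bar F(t|x)$, density $f(t|x)$ and hazard rate $\lambda(t|x)$. The variable $\log C$ has survival function $\bar G$ and hazard rate $\mu$. Put $a(x)=1/\gamma_1(x)$ and $\kappa=1/\gamma_2$, where $\gamma_2$ is the extreme-value index of $C$.

Fix $\beta>0$ and $A>1$. Let $\mathcal P$ be the class of models $P=(g,F,G)$ satisfying the following conditions.

**(C1)** For all $t\ge0$ and $x\in\mathcal X$, $\ |\lambda(t|x)-a(x)|\le Ae^{-\beta t}$ and $|\mu(t)-\kappa|\le Ae^{-\beta t}$.

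**(C2)** The numbers $a(x)$, $\kappa$ and $g(x)$ lie in $[1/A,A]$.

**(C3)** The functions $a$ and $b(x):=\int_0^\infty\{\lambda(t|x)-a(x)\}dt$ are $A$-Lipschitz.

Set $V=T$ if $\delta=1$ and $V=\infty$ if $\delta=0$. The *complete-case data* are $n$ independent copies of $(X,V)$. Their common law $Q$ has density $g(x)f(t|x)\bar G(t)$ on $\{t<\infty\}$. The quantities attached to another model $P_*$ or $P_n$ carry the same subscript.

**Remark 1.** Identification fails in three neighbouring settings. Take $f(t)=ae^{-at}$, $\bar G(t)=e^{-\kappa t}$, a small $\xi>0$, and
$$v(t)=Ke^{\xi t}+(1-K)e^{-\beta t},\qquad K=\frac{\beta(a-\xi)}{a(\beta+\xi)}.$$
Then $\int fv=1$, $v(0)=1$ and $v'/v=\xi+O(\xi e^{-\beta t})$. The pair $(fv,\bar G/v)$ is thus a model with indices $(a-\xi,\kappa+\xi)$ and the same $Q$. So $\gamma_1$ is not identified if it is constant, or if $G$ may depend on $x$. Nor is it identified if $g$ is unknown and the covariates of censored individuals are lost: choose the constant $K$ so that $\mathbb Ev(T)=1$, and replace $(gf,\bar G)$ by $(gfv,\bar G/v)$. □

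Call a product of intervals in $\mathcal X\times[0,\infty]$ a box, and define
$$\Delta(Q,Q_*)=\sup_{R\text{ box}}\left|\sqrt{Q(R)}-\sqrt{Q_*(R)}\right|,\qquad \eta_n^2=\frac4n\log\left\{8n(2n+1)^{2p+4}\right\}.$$
With $\widehat Q_n$ the empirical law of the data, let
$$\widehat{\mathcal P}_n=\{P_*\in\mathcal P:\Delta(\widehat Q_n,Q_*)<\eta_n\}.\tag{2.1}$$
Let $\widehat J_n(x)$ be the smallest closed interval containing $\{\gamma_{1*}(x):P_*\in\widehat{\mathcal P}_n\}$. We estimate $\gamma_1(x)$ by its midpoint, or by 1 if it is empty. The index $\gamma_2$ is treated in the same way. This is a neighbourhood procedure in the sense of Donoho (1988), and it depends only on $A$ and $\beta$. The endpoints are measurable because the laws $Q_*$ form a $\Delta$-separable set.

### 2.2. Asymptotic results

By Remark 1, there is no uniform rate over $\mathcal P$. We determine the rate near the models satisfying two further conditions, which we call *regular*.

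**(C4)** Conditions (C1)–(C3) hold with some $A_0<A$ in place of $A$. Moreover, $\inf\mu>0$ and $a$ is not constant.

**(C5)** The conditional densities form an exponential family,
$$f(t|x)=\frac{\Lambda'(t)\,\ell(\Lambda(t))\,e^{-a(x)\Lambda(t)}}{M(a(x))},\qquad M(s)=\int_0^\infty\ell(t)e^{-st}dt.$$
Here $\Lambda(0)=0$, $\Lambda'$ is positive and continuous, and $\ell$ is positive and Lipschitz. The functions $\Lambda'-1$, $\ell-1$ and $\ell'$ are $O(e^{-\beta t})$.

Taking $\ell=1$ gives the proportional hazards model with a nonparametric risk function. Taking also $\Lambda(t)=t$ gives Pareto regression.

For a regular model, let $I=a(\mathcal X)=[a_-,a_+]$, $\ \mathbb H=\{s\in\mathbb C:\operatorname{Re}s>-\beta\}$ and
$$m(s)=\min\left\{\frac12,\ \frac{s+\beta}{s+\kappa+2\beta}\right\},\qquad s\ge-\beta.$$
Let $U$ be the harmonic function on $\mathbb H\setminus I$ with boundary values $m$ on $I$, and $0$ on $\partial\mathbb H$ and at infinity. Define
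$$\theta=U(0)>0,\qquad r(x)=\left(2+p+\frac{a(x)+\kappa}{\beta}\right)^{-1},\qquad \nu(x)=\min\{r(x),\theta\}.\tag{2.2}$$
The normalisation $\{nh^p\,\mathbb P(Z>t_n|X=x)\}^{1/2}$ of Ndao *et al.* (2016) is of order $n^{r(x)}$ at the balanced choice $h=t_n^{-\beta}=n^{-r(x)}$.

The limiting proportion of uncensored extremes at $x$ is $p_x=a(x)/(a(x)+\kappa)$.

**Proposition 2.1.** *Let $P$ be regular, with $p_x\ge1/2$ for all $x$. Then*
$$\theta=\frac{\mathcal F_k\big(\beta/(a_-+\beta)\big)}{2\,\mathcal F_k(1)},\qquad \mathcal F_k(z)=\int_0^z\frac{dy}{\sqrt{(1-y^2)(1-k^2y^2)}},\qquad k=\frac{a_-+\beta}{a_++\beta}.\tag{2.3}$$

Let $\mathrm H^2(Q,Q_*)=\int(\sqrt{dQ}-\sqrt{dQ_*})^2$ and $\mathcal N_n(P)=\{P_*\in\mathcal P:\mathrm H(Q,Q_*)\le n^{-1/2}\}$. Our main result is the following lower bound.

**Theorem 2.2.** *Let $P$ be regular, $x\in\mathcal X$ and $\varepsilon>0$. The following statements hold for complete-case data, even if $g$ is known.*

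1. *Every sequence of estimators $\widehat\gamma_n$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{P_*\in\mathcal N_n(P)}P_*\left(|\widehat\gamma_n-\gamma_{1*}(x)|\ge n^{-\nu(x)-\varepsilon}\right)\ge\frac12 .$$
2. *A confidence interval for $\gamma_1(x)$ with asymptotic level $1-\alpha$ uniformly over $\mathcal P$ has length at least $n^{-\nu(x)-\varepsilon}$, with $P$-probability at least $1-2\alpha-o(1)$.*

*Both statements hold for $\gamma_2$ with $\theta$ in place of $\nu(x)$. If $(X,Z,\delta)$ is observed, they hold for $\gamma_1(x)$ with $r(x)$ in place of $\nu(x)$.*

When $p_x\ge1/2$ for all $x$, the alternatives that produce the exponent $\theta$ can be chosen to satisfy (C5). In that case, even knowing (C5) does not remove this obstruction.

The next theorem shows that the exponents are exact.

**Theorem 2.3.**

1. *For every $n$ and every $P\in\mathcal P$, with probability at least $1-1/n$, we have $\gamma_1(x)\in\widehat J_n(x)$ for all $x$, and $\gamma_2$ belongs to its interval.*
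2. *Let $P$ be regular and $\varepsilon>0$. For large $n$, under any model of $\mathcal N_n(P)$, with probability at least $1-1/n$,*
$$|\widehat J_n(x)|\le n^{-\nu(x)+\varepsilon}\quad\text{for all }x\in\mathcal X,$$
*and the interval for $\gamma_2$ has length at most $n^{-\theta+\varepsilon}$.*
3. *If (2.1) is built from $(X,\log Z,\delta)$ instead, statement 1 still holds. For large $n$ and every $P\in\mathcal P$, we then have $|\widehat J_n(x)|\le n^{-r(x)+\varepsilon}$ for all $x$, with probability at least $1-1/n$.*

**Remark 2.** The proof uses the censored individuals only through the marginal law of $X$. If $g$ is known, one may restrict (2.1) to models with $g_*=g$ and to boxes in $\mathcal X\times[0,\infty)$. The complete cases and the number $n$ then suffice. □

**Remark 3.** Harmonic measure appears although nothing is assumed analytic in $x$. If $G_*$ is a candidate censoring law and $v=\bar G/\bar G_*$, the data require $\mathbb E[v(T)|X]\approx1$. Under (C5), this says that a certain Laplace transform is small on $I$. That transform is meromorphic in nearly all of $\mathbb H$, and the error $\kappa_*-\kappa$ is the location of one of its poles. The precision of the restriction at $s\in I$ is $n^{-m(s)}$. It is worse than $n^{-1/2}$ when $s<\kappa$, since mass can then be hidden in the heavily censored tail. □

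## 3. Estimation of conditional extreme quantiles

Let $q(\alpha_n|x)$ be the conditional quantile of $Y$ of order $1-\alpha_n$. We obtain an interval and an estimator for $\log q(\alpha_n|x)$ from its range over $\widehat{\mathcal P}_n$.

**Theorem 3.1.** *Suppose that $\alpha_n\le1/n$ and $\log(1/\alpha_n)=O(\log n)$. Then the complete-case statements 1 and 2 of Theorems 2.2 and 2.3 hold with $\log q(\alpha_n|x)$ in place of $\gamma_1(x)$, with the same exponent $\nu(x)$.*

## 4. Numerical illustration

In the design of Ndao *et al.* (2016), $X$ is uniform on $[0,1]$, both laws are Pareto, and
$$\gamma_1(x)=0.5\left\{0.1+\sin(\pi x)\left(1.1-0.5e^{-64(x-0.5)^2}\right)\right\}.$$
Thus $a_-\approx2.042$ and $a_+=20$. We take $\gamma_2=1$, which censors about 25% of the sample. This model is regular for every $\beta$ once $A$ is large. A smaller $\beta$ means that the procedure must guard against larger departures from the Pareto form. Table 1 evaluates (2.2) and (2.3).

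| $\beta$ | $\theta$ | $r(0)$ | $r(0.1)$ | $r(0.3)$ | $r(0.5)$ |
|---|---|---|---|---|---|
| 1 | 0.106 | 0.042 | **0.117** | **0.164** | **0.146** |
| 2 | 0.164 | 0.074 | **0.173** | **0.220** | **0.203** |
| 5 | 0.248 | 0.139 | 0.243 | **0.276** | **0.265** |
| 20 | 0.350 | 0.247 | 0.305 | 0.317 | 0.313 |

**Table 1. Minimax exponents.** Bold entries mark the points where discarding the censored times costs a power of $n$.

The loss occurs where the conditional tail is heaviest. In general, there is no loss of exponent at $x$ exactly when
$$p\ \ge\ \frac1\theta-2-\frac{a(x)+\kappa}{\beta}.$$
For given $I$, $\kappa$ and $\beta$, this holds at every $x$ once the dimension is large enough.

## 5. Conclusion and perspectives

At regular models with covariate-free censoring, the censored times are not needed for polynomial rates. Their absence caps the exponent at $\theta$ and has no other effect on it.

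Our bounds match only up to factors $n^{o(1)}$. The band is valid on all of $\mathcal P$, but we have determined its complete-case length only near regular models. Other families, such as Fréchet regression, may have other exponents. Finally, (2.1) serves to show that the lower bound is attained. It requires $A$ and $\beta$, and we have not studied how to compute it efficiently.

## 6. Appendix A: proofs

### 6.1. Preliminary results

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that may depend on $A$, $\beta$, $p$ and, when it is regular, on the fixed model $P$. By (C1), uniformly over $\mathcal P$,
$$\bar F(t|x)\simeq e^{-b(x)-a(x)t},\qquad f(t|x)\simeq a(x)e^{-b(x)-a(x)t},\qquad \bar G(t)^{\pm1}\simeq(ce^{-\kappa t})^{\pm1}.\tag{6.1}$$
Here $\simeq$ means equality up to a factor $1+O(e^{-\beta t})$, and $b$ and $\log c$ are bounded.

For two models with the same $g$, let $\|P_*-P\|$ be the sum of $|\kappa_*-\kappa|$, the bounded Lipschitz norms of $a_*-a$ and $b_*-b$, and
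$$\sup_{t,x}e^{\beta t}\Big\{|(\lambda_*-a_*)-(\lambda-a)|+|(\mu_*-\kappa_*)-(\mu-\kappa)|\Big\}.$$
If $P$ is regular and $\|P_n-P\|\to0$, then $P_n\in\mathcal P$ for large $n$, by (C4).

*Change of time.* Let $\Lambda$ be as in (C5), so that $\Lambda(t)=t+\Lambda_\infty+O(e^{-\beta t})$ for a constant $\Lambda_\infty$. Apply $\Lambda$ to $T$ and $\log C$ in every model. This preserves $\delta$, $g$, $a$, $\kappa$, $\Delta$ and $\mathrm H$. It divides the hazard rates by $\Lambda'$ and replaces $b$ by $b-a\Lambda_\infty$. It therefore maps $\mathcal P$ into a class of the same form with a larger $A$, and changes $\|P_*-P\|$ by at most a bounded factor in either direction. Whenever (C5) is used, we may thus assume $\Lambda(t)=t$.

In Lemmas 6.1–6.3, the models $P,P_*\in\mathcal P$ satisfy
$$\Delta(Q,Q_*)\le e^{-N/2},\qquad N\to\infty.\tag{6.2}$$
All estimates are uniform in $P_*$, in $x$ and in the cubes considered.

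**Lemma 6.1.** *With $\sigma=a+\kappa$,*
$$\sigma_*(x)-\sigma(x)=O(e^{-Nr(x)}),\qquad \log\frac{a_*(x)c_*e^{-b_*(x)}}{a(x)\,c\,e^{-b(x)}}=O(Ne^{-Nr(x)}).$$
*If (6.2) holds for the laws of $(X,\log Z,\delta)$, then $a_*(x)-a(x)=O(e^{-Nr(x)})$.*

**Proof.** Let $h=e^{-Nr(x)}$ and $\tau=Nr(x)/\beta$, so that $e^{-\beta\tau}=h$. Let $B\subset\mathcal X$ be a cube of side $h$ containing $x$. For $t\ge\tau$, (6.1) gives
$$S(t):=Q(B\times(t,\infty))=\{1+O(h)\}\int_B g\,\frac{ac}{\sigma}\,e^{-b-\sigma t}.$$
By (C3),
$$\frac{S(\tau+1)}{S(\tau)}=e^{-\sigma(x)}\{1+O(h)\},\qquad \frac{S(\tau)}{Q(B\times[0,\infty])}=\frac{a(x)c}{\sigma(x)}e^{-b(x)-\sigma(x)\tau}\{1+O(Nh)\}.$$
The same formulas hold for $P_*$. The three probabilities under $Q$ are all $\gtrsim h^pe^{-\sigma(x)\tau}=e^{-N}h^{-2}$. By (6.2), each agrees with its counterpart under $Q_*$ up to a factor $1+O(h)$. This gives the first two estimates.

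For the last one, compare in the same way the ratio
$$S(\tau)/P(X\in B,\log Z>\tau)=a(x)/\sigma(x)+O(h).\qquad\square$$

Put $\xi=\kappa_*-\kappa$, $K=c/c_*$ and $v=\bar G/\bar G_*$. Since $r$ is bounded away from zero, Lemma 6.1 and (6.1) give, for large $N$,
$$a_*=a-\xi+O(1/N),\qquad \min a-\xi\ge\frac1{2A},\qquad v(t)\simeq Ke^{\xi t}.\tag{6.3}$$
Define $m_\xi(s)=\min\{1/2,\ (s-\xi+\beta)/(s+\kappa+2\beta)\}$.

**Lemma 6.2.** *If $B\subset\mathcal X$ is a cube of side at most $1/N$ and $s\in a(B)$, then*
$$\left|\int_Bg(x)\left\{\int_0^\infty v(t)f(t|x)dt-1\right\}dx\right|\le e^{-Nm_\xi(s)+o(N)}.$$

**Proof.** Let $\tau=N/(s+\kappa+2\beta)$, $\ j_N=\lceil2N/\log N\rceil$ and
$$\Gamma=e^{-Nm_\xi(s)}=\max\{e^{-N/2},e^{-(s-\xi+\beta)\tau}\}.$$
Consider
$$D(t)=\int_{B\times(t,\infty)}\frac{d(Q-Q_*)}{\bar G_*}=\int_B\left\{g(x)\int_t^\infty v(y)f(y|x)dy-g_*(x)\bar F_*(t|x)\right\}dx.$$
By (6.2), $|\int_B(g-g_*)|\le2e^{-N/2}$. It therefore suffices to bound $D(0)$.

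*Increments of $D$.* Let $0\le t\le\tau+j_N$ and $t\le t'\le t+1$. For any interval $J\subset(t,t']$ we have $Q(B\times J)\lesssim e^{-(s+\kappa)t}$. Also $e^{-(s+\kappa)t}\ge e^{-N}$ for large $N$. Hence (6.2) gives
$$|(Q-Q_*)(B\times J)|\lesssim e^{-N/2-(s+\kappa)t/2}.$$
On $(t,t']$, the function $1/\bar G_*$ is nondecreasing and $O(e^{(\kappa+\xi)t})$. Integrating over its upper level sets, which are intervals, we get
$$|D(t)-D(t')|\lesssim\exp\left\{-\frac N2+\Big(\xi+\frac{\kappa-s}2\Big)t\right\}.$$
The right side is monotone in $t$. It equals $e^{-N/2}$ at $t=0$ and $e^{-(s-\xi+\beta)\tau}$ at $t=\tau$. It is thus at most $\Gamma e^{O(j_N)}$. Summing $O(N)$ increments yields
$$|D(0)-D(\tau+j)|\le\Gamma e^{o(N)},\qquad 0\le j\le j_N.\tag{6.4}$$

*The tail.* For $\tau\le t\le\tau+j_N$, (6.1) and (6.3) give
$$D(t)=\int_B\left\{c_1(x)e^{-(a(x)-\xi)t}-c_2(x)e^{-a_*(x)t}\right\}dx+O(\Gamma),$$
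where $c_1$ and $c_2$ are bounded and do not depend on $t$. Both decay rates equal $s-\xi+O(1/N)$.

Put $z_0=e^{-(s-\xi)}\le e^{-1/(2A)}$ and
$$\pi(z)=\left(\frac{z-z_0}{1-z_0}\right)^{j_N}=\sum_j\pi_jz^j.$$
Then $\sum\pi_j=1$ and $\sum|\pi_j|=e^{o(N)}$. If $y=s-\xi+O(1/N)$, then for large $N$
$$\Big|\sum_j\pi_je^{-y(\tau+j)}\Big|\le|\pi(e^{-y})|\le\{O(1/N)\}^{j_N}\le e^{-N}.$$
Hence $|\sum_j\pi_jD(\tau+j)|\le\Gamma e^{o(N)}$. Together with (6.4), this gives $|D(0)|\le\Gamma e^{o(N)}$. □

**Lemma 6.3.** *If $P$ is regular, then*
$$|\kappa_*-\kappa|\le e^{-N\theta+o(N)},\qquad |a_*(x)-a(x)|+|b_*(x)-b(x)|\le e^{-N\nu(x)+o(N)}.$$

**Proof.** Assume $\Lambda(t)=t$, and let $\Psi(s)=\int_0^\infty\{v(t)-1\}\ell(t)e^{-st}dt$. The expression in braces in the statement of Lemma 6.2 equals $\Psi(a(x))/M(a(x))$.

With $\xi_+=\max(\xi,0)$, we have $(v-1)\ell=Ke^{\xi t}-1+O(e^{(\xi_+-\beta)t})$. So $\Psi$ extends to $\operatorname{Re}s>\xi_+-\beta$ as
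$$\Psi(s)=\frac K{s-\xi}-\frac1s+R(s),\qquad |R(s)|\lesssim\frac1{\operatorname{Re}s+\beta-\xi_+},\tag{6.5}$$
with $R$ holomorphic. By (6.3), $\Psi$ is holomorphic and uniformly bounded in a fixed complex neighbourhood of $I$.

*Step 1: a pointwise bound on $I$.* Let $J\subset I$ be an interval of length $1/N$, and let $\Gamma_J=\max_Je^{-Nm_\xi}$. For $s\in J$, apply Lemma 6.2 to a cube $B$ of side $N^{-4}$ with $s\in a(B)$. The mean value theorem for integrals gives a point $s'=s+O(N^{-4})$ with $|\Psi(s')|\le\Gamma_Je^{o(N)}$. Every point of $J$ is therefore within $O(N^{-4})$ of such a point lying in $J$.

Let $\Psi_N$ be the Taylor polynomial of $\Psi$ of degree $\lceil N\rceil$ at the centre of $J$. For large $N$, $|\Psi-\Psi_N|\le e^{-N}$ on $J$. Markov's inequality for polynomials gives $\sup_J|\Psi_N'|\le2\lceil N\rceil^2N\sup_J|\Psi_N|$. Hence
$$\sup_J|\Psi_N|\le\Gamma_Je^{o(N)}+O(1/N)\sup_J|\Psi_N|.$$
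Since $m_\xi$ is uniformly Lipschitz on $I$, it follows that
$$|\Psi(s)|\le e^{-Nm_\xi(s)+o(N)},\qquad s\in I.\tag{6.6}$$

*Step 2: a crude bound on $\xi$.* The function
$$\Phi(s)=\frac{s(s-\xi)}{(s+\beta+1)^2}\,\Psi(s)$$
is holomorphic for $\operatorname{Re}s>\xi_+-\beta$. By (6.5),
$$|\Phi(s)|\lesssim1+(\operatorname{Re}s+\beta-\xi_+)^{-1},\qquad |\Phi(\xi_+)|\asymp|\xi|.$$
It also satisfies the bound (6.6), in which $m_\xi$ is bounded away from zero.

In the domain $\{\operatorname{Re}s>\xi_+-\beta/2\}\setminus I$, the harmonic measure of $I$ at $\xi_+$ is bounded below uniformly in $\xi_+\in[0,a_-)$. This follows from formula (6.7) below, applied with $\beta/2$ and $I-\xi_+$ in place of $\beta$ and $I$. The maximum principle for $\log|\Phi|$ then gives $|\xi|\le e^{-c_0N}$ for some $c_0>0$ and large $N$.

*Step 3: the sharp bound.* We now have $m_\xi=m+o(1)$. The function $\log|\Phi|+NU$ is subharmonic and bounded above on $\{\operatorname{Re}s>-\beta+1/N\}\setminus I$. It is at most $o(N)$ on $I$, by (6.6). The same holds on the boundary line, where $|\Phi|\lesssim N$ and $\sup U=o(1)$. By the extended maximum principle, it is at most $o(N)$ throughout.

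On the circle $|s|=1/N$ we have $U=\theta+o(1)$ and $|s(s-\xi)|\asymp N^{-2}$. Thus $|\Psi|\le e^{-N\theta+o(N)}$ on this circle. By (6.5),
$$K-1=\frac1{2\pi i}\oint\Psi(s)\,ds,\qquad K\xi=\frac1{2\pi i}\oint s\Psi(s)\,ds.$$
Hence $|K-1|+|\xi|\le e^{-N\theta+o(N)}$. The bounds on $a_*-a$ and $b_*-b$ follow from Lemma 6.1. □

The lower bound needs functions that are nearly extremal in Step 3.

**Lemma 6.4.** *Let $P$ be regular. There are finite products*
$$\Pi_n(s)=\prod_j\frac{s_{j,n}-s}{s_{j,n}+s+2\beta},\qquad s_{j,n}\in I,$$
*such that $|\Pi_n|=1$ on $\partial\mathbb H$, $\ \Pi_n(0)=n^{-\theta+o(1)}$, and $|\Pi_n(s)|+|\Pi_n'(s)|\le n^{-m(s)+o(1)}$ uniformly on $I$.*

**Proof.** Each factor has modulus one on $\partial\mathbb H$.

The function $m$ is concave and nonnegative, so $m(\operatorname{Re}s)$ is superharmonic on $\mathbb H$. It dominates $U$ by the maximum principle, and it equals $U$ on $I$. Hence $U$ has the super-mean-value property at the points of $I$, and is superharmonic on all of $\mathbb H$.

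Since $U$ vanishes on the boundary, its greatest harmonic minorant is zero. By the Riesz decomposition (Ransford, 1995), it is a Green potential:
$$U(s)=\int_I\mathcal G(s,y)\,\omega(dy),\qquad \mathcal G(s,y)=\log\left|\frac{s+y+2\beta}{s-y}\right|,$$
where $\omega$ is a finite positive measure.

Choose the points $s_{j,n}$ so that the measures $\omega_n$, which put mass $1/\log n$ at each of them, converge weakly to $\omega$. Then
$$-\frac{\log|\Pi_n(s)|}{\log n}=\int\mathcal G(s,y)\,\omega_n(dy).$$
At $s=0$ this tends to $\theta$.

If $z_n\to s\in I$, the lower limit of the same expression at $z_n$ is at least $U(s)=m(s)$. To see this, truncate $\mathcal G$ at a fixed level, pass to the limit, and let the level increase. By compactness, $|\Pi_n(z)|\le n^{-m(s)+o(1)}$ uniformly for $s\in I$ and $|z-s|\le1/\log n$. Cauchy's estimate gives the bound on $\Pi_n'$. □

### 6.2. Proofs of main results

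**Proof of Proposition 2.1.** Put $z=(s+\beta)/(a_-+\beta)$, which sends $I$ to $[1,1/k]$. The Schwarz–Christoffel map $\mathcal F_k$ sends the first quadrant onto a rectangle with base $[0,\mathcal F_k(1)]$. The imaginary half-axis goes to the left side and $[1,1/k]$ to the right side. The two other real segments go to the horizontal sides.

By reflection across these two segments, $\operatorname{Re}\mathcal F_k(z)/\mathcal F_k(1)$ extends to the harmonic measure of $I$ in $\mathbb H\setminus I$. Its value at $s=0$ is
$$\mathcal F_k\big(\beta/(a_-+\beta)\big)\big/\mathcal F_k(1).\tag{6.7}$$
If $p_x\ge1/2$ for all $x$, then $\kappa\le a_-$ and $m=1/2$ on $I$. This gives (2.3). □

**Proof of Theorem 2.2.** We may take $\varepsilon<1/2$. We build two sequences of alternatives with the same $g$ as $P$.

*First construction: the exponent $\theta$.* Assume $\Lambda(t)=t$. Let $\phi$ be the real function with rational Laplace transform
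$$\widehat\phi(s)=\frac{n^{-\varepsilon}\,\Pi_n(s)}{s(s+\beta+1)}.\tag{6.8}$$
The only pole in $\overline{\mathbb H}$ is at $0$, with residue
$$\xi=\frac{n^{-\varepsilon}\Pi_n(0)}{\beta+1}=n^{-\theta-\varepsilon+o(1)}.$$
Moving the inversion contour to $\partial\mathbb H$, where $|\Pi_n|=1$, gives $\phi(t)=\xi+O(n^{-\varepsilon}e^{-\beta t})$.

Let $\psi(t)=\int_0^te^{\xi(t-y)}\phi(y)dy$. Then
$$\psi'-\xi\psi=\phi,\qquad \widehat\psi(s)=\frac{\widehat\phi(s)}{s-\xi},\qquad |\psi(t)|\lesssim n^{-\varepsilon}te^{\xi t}.$$
Put $t_1=\log^2n$ and $u_n=n^{-\varepsilon/2}$. Define $v=1+\psi/\ell$ on $[0,t_1]$, and $v(t)=v(t_1)e^{\xi(t-t_1)}$ for $t>t_1$. On $[0,t_1]$ we have $v=1+O(u_n)$ and
$$v'-\xi v=\frac{\phi-\xi\ell}{\ell}-\frac{\psi\ell'}{\ell^2}=O(u_ne^{-\beta t}).$$
Thus $v(0)=1$ and, on the whole half-line,
$$\frac{v'}v=\xi+O(u_ne^{-\beta t}),\qquad v(t)=K_ne^{\xi t}\{1+O(u_ne^{-\beta t})\},\qquad K_n=1+O(u_n).\tag{6.9}$$
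Set $\bar G_n=\bar G/v$. Its hazard rate $\mu+v'/v$ is positive for large $n$ by (C4), and $\kappa_n=\kappa+\xi$.

The product $fv$ is nearly a density, and we now correct its mass. For $s\in I$, put
$$f_s(t)=\frac{\ell(t)e^{-st}}{M(s)},\qquad \tau_s=\frac{\log n}{s+\kappa+2\beta},\qquad w_s(t)=n^{-1/2}+e^{-\beta\tau_s}1_{\{t\ge\tau_s\}},$$
$$E(s)=\int f_sv-1,\qquad W(s)=\int f_svw_s,\qquad \zeta(s)=\frac{E(s)}{W(s)}.$$
We have
$$M(s)E(s)=\widehat\psi(s)+\int_{t_1}^\infty\{(v-1)\ell-\psi\}e^{-st}dt.$$
The last integral and its derivative in $s$ are $O(1/n)$. Lemma 6.4 therefore gives $|E|+|E'|\le n^{-m(s)-\varepsilon+o(1)}$.

Since $\xi\tau_s\to0$,
$$W(s)\asymp n^{-1/2}+e^{-(s+\beta)\tau_s}\asymp n^{-m(s)},\qquad |W'(s)|\lesssim W(s)\log n.$$
Hence $|\zeta|+|\zeta'|\le u_n$ on $I$ for large $n$. It follows that
$$f_n(t|x)=f_s(t)\,v(t)\,\{1-\zeta(s)w_s(t)\},\qquad s=a(x),$$
is a probability density. Let $P_n=(g,F_n,G_n)$.

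We check that $P_n\in\mathcal P$. Since $w_s(t)=w_s(\infty)+O(e^{-\beta t})$, (6.9) gives
$$f_n(t|x)=L_n(s)f_s(t)e^{\xi t}\{1+O(u_ne^{-\beta t})\},\qquad L_n(s)=K_n\{1-\zeta(s)w_s(\infty)\},$$
and $\log L_n\to0$ in $C^1(I)$. Consequently
$$a_n=a-\xi,\qquad b_n-b=\log(1-\xi/a)-\log L_n(a),\tag{6.10}$$
and $\lambda_n(t|x)=\lambda_{s-\xi}(t)+O(u_ne^{-\beta t})$, where $\lambda_s$ is the hazard rate of $f_s$. Integration by parts gives
$$\lambda_s(t)-s=-\frac{\int_0^\infty\ell'(t+y)e^{-sy}dy}{\int_0^\infty\ell(t+y)e^{-sy}dy}.$$
The derivative of this expression in $s$ is $O(e^{-\beta t})$ near $I$. With (6.9) and (6.10), this shows that $\|P_n-P\|\to0$.

It remains to compare the laws of the data. On $\{V<\infty\}$ the factor $v$ cancels, and $dQ_n/dQ=1-\zeta(s)w_s(t)$. Moreover,
$$\int w_s^2f_s\bar G\lesssim n^{-1}+e^{-(s+\kappa+2\beta)\tau_s}=\frac2n.$$
The probability $P(\delta=0|X=x)$ is bounded below. It changes by $\zeta(s)\int w_sf_s\bar G$, which is $O(u_nn^{-1/2})$ by the Cauchy–Schwarz inequality. Therefore
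$$\mathrm H^2(Q_n,Q)\le\chi^2(Q_n,Q)\lesssim u_n^2/n=o(1/n).$$
Both $\gamma_2$ and every $\gamma_1(x)$ have moved by $n^{-\theta-\varepsilon+o(1)}$.

If $\kappa\le a_-$, the same argument works with $w_s=n^{-1/2}$. Then $f_n$ satisfies (C5) with $\ell_n(t)=\ell(t)v(t)e^{-\xi t}/K_n$, as stated after the theorem.

*Second construction: the exponent $r(x)$.* This is a localised Hall–Welsh perturbation. Let $h=n^{-r(x)}$ and $\tau=r(x)\log n/\beta$. Keep $G$, and set
$$\lambda_n(t|x')=\lambda(t|x')+d_n(x')1_{\{t\ge\tau\}},\qquad d_n(x')=n^{-\varepsilon}(h-|x'-x|)_+.$$
Then $a_n=a+d_n$ and $b_n=b-\tau d_n$. Since $e^{-\beta\tau}=h$, we have $\|P_n-P\|\lesssim n^{-\varepsilon}\log n$.

The Kullback–Leibler divergence between the laws of $(X,Z,\delta)$ is
$$\int_{\mathcal X}g\int_\tau^\infty\bar F\bar G\left\{d_n-\lambda\log\Big(1+\frac{d_n}\lambda\Big)\right\}dt\,dx'\ \lesssim\ n^{-2\varepsilon}h^{2+p}e^{-(a(x)+\kappa)\tau}=n^{-1-2\varepsilon}.$$
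This bounds the squared Hellinger distance for either type of data. The index $\gamma_1(x)$ has moved by an amount of order $n^{-r(x)-\varepsilon}$.

*Conclusion.* In both constructions $P_n\in\mathcal N_n(P)$ for large $n$, and the total variation distance between the laws of the samples tends to zero. Use the first construction if $\theta<r(x)$ and the second otherwise, with $\varepsilon/2$ in place of $\varepsilon$. The two values of $\gamma_1(x)$ then differ by more than $2n^{-\nu(x)-\varepsilon}$.

No estimate is within $n^{-\nu(x)-\varepsilon}$ of both values, which proves statement 1. A uniformly valid interval contains both with $P$-probability at least $1-2\alpha-o(1)$, which proves statement 2. The claim for $\gamma_2$ uses the first construction, and the claim for $(X,Z,\delta)$ uses the second. □

**Proof of Theorem 2.3.** We use the Vapnik–Chervonenkis relative deviation bounds (Boucheron *et al.*, 2005, Theorem 5.1). Suppose that a class of sets has at most $S$ traces on any $2n$ points. Then each of
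$$\sup_R\frac{Q(R)-\widehat Q_n(R)}{\sqrt{Q(R)}},\qquad \sup_R\frac{\widehat Q_n(R)-Q(R)}{\sqrt{\widehat Q_n(R)}}$$
exceeds $2\sqrt{\log(4S/u)/n}$ with probability at most $u$.

For boxes in dimension at most $p+2$, one can take $S<(2n+1)^{2p+4}$. Take $u=1/(2n)$ and use $|\sqrt y-\sqrt z|\le|y-z|/\sqrt{\max(y,z)}$. The model generating the data then belongs to $\widehat{\mathcal P}_n$ with probability at least $1-1/n$. This proves statement 1.

Suppose that this model lies in $\mathcal N_n(P)$. Since $\Delta\le\mathrm H$, on the same event every $P_*\in\widehat{\mathcal P}_n$ satisfies
$$\Delta(Q,Q_*)\le2\eta_n+n^{-1/2}\le3\eta_n.$$
Apply Lemma 6.3 with $e^{-N/2}=3\eta_n$, so that $N\sim\log n$. This proves statement 2. Statement 3 follows in the same way from the last part of Lemma 6.1. □

**Proof of Theorem 3.1.** By (6.1), uniformly over $\mathcal P$,
$$\log q(\alpha_n|x)=\frac{\log(1/\alpha_n)-b(x)}{a(x)}+O\big(n^{-\beta/a(x)}\big).\tag{6.11}$$
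Since $\beta/a(x)>r(x)$ and $\log(1/\alpha_n)=O(\log n)$, the upper bounds follow from Lemma 6.3 as in the preceding proof. For the lower bounds, it suffices to separate the quantiles under $P$ and $P_n$.

If $r(x)\le\theta$, use the second construction. As $r(x)/\beta<1/a(x)$, we have $\log q(\alpha_n|x)\ge\tau+1$ for large $n$. At this point the two cumulative hazards differ by at least $d_n(x)$. The hazard rates are at most $2A$, so the log-quantiles differ by at least $n^{-r(x)-\varepsilon}/(2A)$.

If $\theta<r(x)$, take $\varepsilon<r(x)-\theta$. Repeat the first construction with (6.8) replaced by
$$\widehat\phi(s)=\frac{n^{-\varepsilon}\,\Pi_n(s)}{(s+\beta+1)^2}.$$
Now $\xi=0$. The proofs that $P_n\in\mathcal P$ and $\mathrm H^2(Q_n,Q)=o(1/n)$ are unchanged. Furthermore,
$$K_n-1=\widehat\phi(0)+O(1/n)=n^{-\theta-\varepsilon+o(1)},\qquad w_{a(x)}(\infty)\le2n^{-r(x)}.$$
By (6.10), $a_n=a$ and $|b_n(x)-b(x)|=n^{-\theta-\varepsilon+o(1)}$. By (6.11), the log-quantiles differ by $n^{-\theta-\varepsilon+o(1)}$.

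In both cases, the conclusion of the proof of Theorem 2.2 applies. □

## References

Beirlant, J., Guillou, A., Dierckx, G., Fils-Villetard, A., 2007. Estimation of the extreme value index and extreme quantiles under random censoring. Extremes 10, 151-174.

Bladt, M., Øhlenschlæger, C., 2024. Heterogeneous extremes in the presence of random covariates and censoring. arXiv:2406.06113.

Boucheron, S., Bousquet, O., Lugosi, G., 2005. Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics 9, 323-375.

Brown, H.J., Grabovsky, Y., 2024. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

Carpentier, A., Kim, A.K.H., 2015. Adaptive and minimax optimal estimation of the tail coefficient. Statistica Sinica 25, 1133-1144.

Demanet, L., Townsend, A., 2019. Stable extrapolation of analytic functions. Foundations of Computational Mathematics 19, 297-331.

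d'Haultfœuille, X., 2010. A new instrumental method for dealing with endogenous selection. Journal of Econometrics 154, 1-15.

Donoho, D.L., 1988. One-sided inference about functionals of a density. Annals of Statistics 16, 1390-1420.

Drees, H., 2001. Minimax risk bounds in extreme value theory. Annals of Statistics 29, 266-294.

Einmahl, J.H.J., Fils-Villetard, A., Guillou, A., 2008. Statistics of extremes under random censoring. Bernoulli 14, 207-227.

Goegebeur, Y., Guillou, A., Qin, J., 2019. Bias-corrected estimation for conditional Pareto-type distributions with random right censoring. Extremes 22, 459-498.

Grabovsky, Y., Hovsepyan, N., 2021. Optimal error estimates for analytic continuation in the upper half-plane. Communications on Pure and Applied Mathematics 74. arXiv:1812.05715.

Grama, I., Jaunâtre, K., 2018. Estimation of extreme survival probabilities with Cox model. arXiv:1805.01638.

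Hall, P., Welsh, A.H., 1984. Best attainable rates of convergence for estimates of parameters of regular variation. Annals of Statistics 12, 1079-1084.

Hu, X.J., Lawless, J.F., Suzuki, K., 1998. Nonparametric estimation of a lifetime distribution when censoring times are missing. Technometrics 40, 3-13.

Ndao, P., Diop, A., Dupuy, J.-F., 2016. Nonparametric estimation of the conditional extreme-value index with random covariates and censoring. Journal of Statistical Planning and Inference 168, 20-37.

Ransford, T., 1995. Potential Theory in the Complex Plane. Cambridge University Press.

Stupfler, G., 2016. Estimating the conditional extreme-value index under random right-censoring. Journal of Multivariate Analysis 144, 1-24.

Tang, G., Little, R.J.A., Raghunathan, T.E., 2003. Analysis of multivariate missing data with nonignorable nonresponse. Biometrika 90, 747-764.
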